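# THE OPTIMAL ADAPTATION LEARNING RATE OF MAML WITH FINITELY MANY TASKS: A SHARP RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In mixed linear regression, the optimal adaptation learning rate of Model-Agnostic Meta-Learning (MAML) has an explicit limit as the number of tasks $N$ tends to infinity (Zou, Liu & Li, 2022). We determine how many tasks this formula needs. For well-conditioned features of dimension $d$, its worst-case relative error is of exact order $\min\{1,d^{1/4}/\sqrt N\}$. Hence order $\sqrt d$ tasks are both sufficient and necessary for a small constant error. The upper bound needs only moment conditions and extends to tasks with fewer samples than features. We also show that using the limiting value itself can be arbitrarily worse than not adapting, and that a small random perturbation of it is safe with high probability. Finally, for a fixed distribution with a mild non-degeneracy property, we prove convergence under a third moment and give the exact $1/N$ correction when all moments are finite.

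## 1 INTRODUCTION

MAML (Finn et al., 2017) learns an initialization from which one gradient step performs well on a new task. The length $\alpha$ of that step, the *adaptation learning rate*, affects the risk in two ways. It controls the progress made on the new task, and it changes the objective from which the initialization is estimated. Zou et al. (2022) studied the risk-minimizing value $\alpha^*(N,K)$ in mixed linear regression with $N$ tasks and $K$ samples per task. Their main theorem states that, if the eigenvalues of the feature Gram matrix $\Phi^\top\Phi$ are bounded above and below, then

$$\alpha^*(N,K)\to\alpha^*_{lim}=\frac{K\,\mathbb E\operatorname{tr}[(\Phi^\top\Phi)^2]}{2\,\mathbb E\operatorname{tr}[(\Phi^\top\Phi)^3]}\qquad(N\to\infty).\tag{1.1}$$

This leaves two questions. (1) *How many tasks make (1.1) accurate?* (2) *What does it require of the features?*

The obstacle to both is that $1/\alpha^*_{lim}$ lies within the range of the eigenvalues of the task Hessians. When $1/\alpha$ meets such an eigenvalue, one step solves the task along that eigenvector, and the task no longer constrains the initialization in that direction. We call this a *resonance*. Near a resonance the outer problem can be almost singular even though every task is well conditioned. Our results quantify this effect.

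- We bound the relative error of (1.1) by $O(d^{1/4}/\sqrt N)$, under weaker hypotheses than those of Zou et al., and extend the bound to $K<d$ (Theorem 1).
- We prove a matching lower bound in both $N$ and $d$, for condition numbers arbitrarily close to one (Theorem 2). The value $\alpha^*_{lim}$ itself can have arbitrarily large risk, and randomizing it repairs this (Corollary 1).
- For a fixed distribution, we prove (1.1) under the weakest possible upper moment condition and identify the first correction term (Theorem 3).

## 2 PROBLEM FORMULATION

We use the model of Zou et al. (2022). A task consists of a random feature matrix $\Phi\in\mathbb R^{K\times d}$ and an independent optimum $a\in\mathbb R^d$, with labels $\Phi a$. Tasks are i.i.d. The rows of $\Phi$ may be i.i.d., but we do not require this. Put

$$H=\tfrac2K\Phi^\top\Phi,\qquad A(\alpha)=H(I-\alpha H)^2,\qquad \bar A(\alpha)=\mathbb EA(\alpha).$$

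The inner loop sends $w$ to $w'=w-\alpha H(w-a)$. The resulting loss is $\frac1K\|\Phi(w'-a)\|^2=\frac12(w-a)^\top A(\alpha)(w-a)$. From $N$ tasks, MAML returns the minimum-norm empirical minimizer

$$\hat w(\alpha)=S_N^{+}\sum_{i\le N}A_ia_i,\qquad\text{where } S_n=\sum_{i\le n}A_i .$$

The same $\alpha$ is used for training and testing.

**Notation** We write $s_k=\mathbb E\operatorname{tr}H^k$, $Q_N=\sum_{i\le N}A_i^2$, $G_m=\sum_{i\le m}H_i$ and $\rho=\min\{K,d\}$. Matrix norms are operator norms. For a singular matrix we set the trace of the inverse to $\infty$. Throughout, $0<s_3<\infty$.

**Assumption 1** (Normalization). *$\mathbb Ea=0$ and $\mathbb Eaa^\top=\sigma_a^2I$ with $\sigma_a>0$.*

Assumption 1 is always in force. The population risk of $\hat w(\alpha)$, averaged over the training sample, is then $\frac12\sigma_a^2R_N(\alpha)$, where

$$R_N=f+V_N,\qquad f(\alpha)=s_1-2s_2\alpha+s_3\alpha^2,\qquad V_N(\alpha)=\mathbb E\operatorname{tr}(\bar AS_N^+Q_NS_N^+)\in[0,\infty].\tag{2.1}$$

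Formula (1.1) reads $\alpha^*_{lim}=s_2/s_3$. With $f_*=\min f$ and $\Gamma=s_2^2/s_3$,

$$f(\alpha)=f_*+\Gamma(\alpha/\alpha^*_{lim}-1)^2.\tag{2.2}$$

The function $R_N$ need not be continuous. We therefore let $\alpha^*=\alpha^*(N,K)$ be any limit point of a minimizing sequence of $R_N$. This includes every minimizer, and our results hold for every such choice. Since $R_N\ge f$,

$$\Gamma(\alpha^*/\alpha^*_{lim}-1)^2\le\inf R_N-f_*.\tag{2.3}$$

The hypothesis of Zou et al. on the features is the following.

**Assumption 2** (Bounded features). *Almost surely $\lambda_II\preceq\Phi^\top\Phi\preceq\lambda_SI$, with $\lambda_I>0$.*

**Remark.** For $d\ge2$, Assumption 2 excludes i.i.d. rows. Take $z$ in the support of a row and a unit vector $v\perp z$. With positive probability all rows lie within $\varepsilon$ of $z$, and then $\|\Phi v\|^2\le K\varepsilon^2$. We therefore use a condition number defined through moments, which covers both Assumption 2 and standard i.i.d. designs.

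**Definition 1** (Moment condition number). *For an integer $m\ge1$, let*

$$L=\Big(\mathbb E\max_{i\le N+1}\|H_i\|^{12}\Big)^{1/12},\qquad \tau=\Big(\mathbb E(\operatorname{tr}G_m^{-1})^{1/3}\Big)^3,\qquad \kappa=\frac{m\rho L\tau}{d^2}.$$

Here $m$ is a number of tasks that together span the feature space. Finiteness of $\tau$ forces $m\rho\ge d$. Under Assumption 2, the choice $m=1$ gives $\kappa\le\lambda_S/\lambda_I$.

## 3 MAIN RESULTS

### 3.1 ON THE NUMBER OF TASKS NEEDED FOR $\alpha^*_{lim}$

**Theorem 1.** *Let $\kappa<\infty$ and $N\ge12m$, and put $\theta=\min\{1,(m\sqrt d/N)^{1/2}\}$. With $C=2^{19}$,*

$$\inf R_N-f_*\le C\kappa^5\rho L\,\theta^2,\qquad \left|\frac{\alpha^*(N,K)}{\alpha^*_{lim}}-1\right|\le\sqrt C\,\kappa^{9/2}\,\theta.\tag{3.1}$$

*In particular, under Assumption 2 the relative error is at most $\sqrt C(\lambda_S/\lambda_I)^{9/2}\min\{1,d^{1/4}/\sqrt N\}$ for all $N\ge 12$.*

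The proof is in Appendix B. It assumes no density for the eigenvalues, no commutativity of the Hessians, and no lower bound on $\bar A(\alpha^*_{lim})$.

**Remark.** The proof of (1.1) by Zou et al. controls the risk only where $\lambda_I-4\alpha\lambda_S^2/K+4\alpha^2\lambda_I^3/K^2>0$ (their (B.12) and (B.13)). This convex quadratic is nonpositive at $K/(2\lambda_S)$ and at $K/(2\lambda_I)$, and $\alpha^*_{lim}$ lies between these two points. Theorem 1 thus also covers the region that their argument leaves out.

Neither exponent in $d^{1/4}/\sqrt N$ can be improved.

**Theorem 2.** *For every $\kappa_0>1$ there is $c>0$ with the following property. Let $N\ge12$, with $N\ge10^4$ if $d\le2$. In each class below there is a feature distribution for which*

$$\left|\frac{\alpha^*(N,K)}{\alpha^*_{lim}}-1\right|\ge c\min\Big\{1,\frac{d^{1/4}}{\sqrt N}\Big\}.\tag{3.2}$$

*(a) Assumption 2 holds with $\lambda_S/\lambda_I\le\kappa_0$. Here $K\ge d\ge1$ are arbitrary.*

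*(b) The rows are i.i.d. and $\kappa\le\kappa_0$ with $m=1$. Here $3\le d\le N^2$, and $K$ is large enough in terms of $N,d,\kappa_0$.*

The proof is in Appendix C. By (2.3) and the bound $\Gamma\ge\rho L/\kappa^4$ from Appendix B, the first inequality in (3.1) is also sharp for $m=1$ and fixed $\kappa>1$. To guarantee a small relative error $\varepsilon$ over class (a), one needs of order $\sqrt d/\varepsilon^2$ tasks, and this many suffice.

The exponent comes from a balance of two costs. A distribution can place order $d$ resonances in a window of width $r$ around $\alpha^*_{lim}$. Staying in the window then costs order $d/(N^2r^2)$ per coordinate, while leaving it costs order $r^2$. The two agree at $r=d^{1/4}/\sqrt N$.

Being close to $\alpha^*$ does not by itself imply low risk. The next result says how to use the formula.

**Corollary 1.** *(a) Fix $K\ge d\ge3$, $N\ge12$ and $\kappa_0>1$. The ratio $R_N(\alpha^*_{lim})/R_N(0)$ is unbounded over distributions satisfying Assumption 2 with $\lambda_S/\lambda_I\le\kappa_0$.*

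*(b) In the setting of Theorem 1, suppose $N\ge m\sqrt d$. Let $\tilde\alpha=\alpha^*_{lim}/(1+\theta U)$ with $U$ uniform on $[0,1]$. For $\delta\in(0,1)$, with probability at least $1-\delta$ over $U$,*

$$R_N(\tilde\alpha)-f_*\le C\delta^{-3}\kappa^5\rho L\theta^2 .$$

Parts (a) and (b) are proved in Appendices C and B respectively.

### 3.2 ON A FIXED FEATURE DISTRIBUTION

The distributions in Theorem 2 depend on $N$. For a fixed distribution, convergence requires less, and it is typically faster.

**Assumption 3** (Non-degeneracy). *$\mathbb E(\operatorname{tr}G_m^{-1})^{\varepsilon}<\infty$ for some $m\ge1$ and $\varepsilon>0$.*

**Theorem 3.** *Fix any $K,d\ge 1$ and a feature distribution satisfying Assumption 3.*

*(a) If $\mathbb E\|H\|^3<\infty$, then $\alpha^*(N,K)\to\alpha^*_{lim}$.*

*(b) If all moments of $\|H\|$ are finite and $\bar A(\alpha^*_{lim})$ is invertible, then*

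$$\alpha^*(N,K)=\alpha^*_{lim}-\frac{g'(\alpha^*_{lim})}{2s_3N}+O(N^{-2}),\qquad g(\alpha)=\operatorname{tr}\big(\bar A(\alpha)^{-1}\,\mathbb E[A(\alpha)^2]\big).\tag{3.3}$$

The proof is in Appendix D. The third moment in (a) is necessary, since without it the risk is infinite for every $\alpha\ne0$.

## 4 RELATED WORK

The model and formula (1.1) are due to Zou et al. (2022). Minimizing $f$ alone is a one-step average-case optimization problem of the kind studied by Pedregosa & Scieur (2020). Wang et al. (2021) analyze learning a step size across least-squares tasks. Our concern is the term $V_N$, which arises because the initialization is learned through the same step.

Several papers study this term at a given learning rate, in closely related models. The MAML bound of Gao & Sener (2020) scales with the inverse smallest eigenvalue of a population meta-Hessian. That of Chen & Chen (2022) assumes $\Omega(d)$ tasks, and its constants diverge when $1/\alpha$ reaches the top of the spectrum. Huang et al. (2022) treat meta-training by SGD for rates below the inverse top eigenvalue. Bernacchia (2021) derives asymptotic risk formulas, mainly for Gaussian data, with separate training and testing rates. Bai et al. (2021) obtain sharp constants for a ridge inner loop with $\tilde\Omega(d)$ tasks. The function $g$ in (3.3) is the usual sandwich variance appearing in such analyses. To our knowledge, no earlier work gives a worst-case rate for $\alpha^*(N,K)$ or identifies the $\sqrt d$ threshold.

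Our upper bound combines two existing ideas. Averaging a fractional power of an inverse to control resonances is the method of Aizenman & Molchanov (1993), and Lemma 1 is an elementary estimate in the spirit of Macintyre & Fuchs (1940). Exchangeability of test and training points is used for least squares by Mourtada (2022) and Mourtada & Rosasco (2022). In Lemma 4 we pair it with a telescoping sum over the number of tasks.

## 5 EXAMPLES

Neither example below satisfies Assumption 2.

**Example 1** (Gaussian features). Let the rows be i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma\succ0$ has condition number $\chi$. Take $m=\lceil(2d+2)/K\rceil$. Jensen's inequality and the inverse Wishart mean give

$$\tau\le\frac{K\operatorname{tr}\Sigma^{-1}}{2(mK-d-1)}\le\frac{\operatorname{tr}\Sigma^{-1}}{m}.$$

A standard Gaussian $K\times d$ matrix has norm above $\sqrt K+\sqrt d+x$ with probability at most $e^{-x^2/2}$. Hence $L=O(\|\Sigma\|(K+d+\log N)/K)$. Theorem 1 therefore applies for all $K$ and $d$, with $\kappa=O\big(\chi(1+\log N/\max\{K,d\})\big)$.

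Theorem 3 applies too. For $K=d=\Sigma=1$ we have $s_3=120$ and $g'(1/10)=710.4$, so

$$\alpha^*(N,1)=\frac1{10}-\frac{74}{25N}+O(N^{-2}).$$

**Example 2** (Polynomial basis). Zou et al. consider rows $\phi=(1,x,\dots,x^{d-1})$ with i.i.d. Gaussian $x$. Let $d\ge2$ and $mK\ge d$. Then $G_m\succeq\frac2KP^\top P$, where $P$ is the Vandermonde matrix of the first $d$ inputs. The quantity $\operatorname{tr}(P^\top P)^{-1}$ is a polynomial divided by $\prod_{i<j}(x_i-x_j)^2$. Hölder's inequality gives Assumption 3, and (3.3) holds for every $K$.

In both examples $\bar A(\alpha^*_{lim})$ is invertible, as Theorem 3(b) requires. Indeed, $\det(I-\alpha H)$ is a nonzero polynomial in the Gaussian inputs, because it equals $1-2\alpha\|\phi\|^2$ when all rows equal $\phi$. So $I-\alpha H$ is almost surely invertible. Then $\bar Av=0$ forces $Hv=0$ almost surely, and hence $v=0$.

## 6 CONCLUSION

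The infinite-task formula for the adaptation learning rate has worst-case relative error of order $\min\{1,d^{1/4}/\sqrt N\}$. For a fixed regular distribution the error is $O(1/N)$, with an explicit coefficient. Resonances of the inner loop account for the difference. We have not optimized the dependence on $\kappa$, and we do not claim that the dependence on $m$ is sharp when $K<d$. Like (1.1), our results concern one inner step and noiseless labels.

## A DEFINITIONS, NOTATIONS AND LEMMAS

**Notation** Write $\|Y\|_{L^p}=(\mathbb E|Y|^p)^{1/p}$ and

$$y(\alpha)=\big(\mathbb E(\operatorname{tr}S_m(\alpha)^{-1})^{1/3}\big)^3 .$$

Thus $y(0)=\tau$.

**Lemma 1.** *Let $t$ be uniform on an interval of length $\ell$. For finitely many $\lambda_j\in\mathbb R$ and $\omega_j>0$, with $W=\sum_j\sqrt{\omega_j}$,*

$$\mathbb E\Big(\sum_j\frac{\omega_j}{(t-\lambda_j)^2}\Big)^{1/3}\le8(W/\ell)^{2/3}.$$

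*Proof.* Put $h_j=\ell\sqrt{\omega_j}/W$. By subadditivity of the cube root, the terms with $|t-\lambda_j|\le h_j$ contribute at most $\ell^{-1}\sum_j6(\omega_jh_j)^{1/3}=6(W/\ell)^{2/3}$. The sum of the other terms has mean at most $\ell^{-1}\sum_j2\omega_j/h_j=2(W/\ell)^2$. By Jensen's inequality it contributes at most $2^{1/3}(W/\ell)^{2/3}$. $\square$

**Lemma 2.** *Let $\tau<\infty$, $\alpha_0>0$ and $0<r\le1$. For $U$ uniform on $[0,1]$,*

$$\mathbb E_U\Big[y\Big(\frac{\alpha_0}{1+rU}\Big)^{1/3}\Big]\le\Big(\frac{2^{11}m\rho\tau}{r^2}\Big)^{1/3}.$$

*In particular, some $\alpha\in[(1-r)\alpha_0,\alpha_0]$ has $y(\alpha)\le2^{11}m\rho\tau/r^2$.*

*Proof.* Fix $H_1,\dots,H_m$ with $G_m$ invertible. List their nonzero eigenvalues $\lambda_j$, at most $m\rho$ in all, with corresponding unit eigenvectors $u_j$. Put $z_j=\sqrt{\lambda_j}u_j$ and $\delta_j=(1-\alpha\lambda_j)^2$. Then $G_m=\sum_jz_jz_j^\top$ and $S_m=\sum_j\delta_jz_jz_j^\top$.

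For all but finitely many $\alpha$, every $\delta_j$ is positive and $S_m$ is invertible. Cauchy–Schwarz then gives, for all $v$ and $x$,

$$(v^\top x)^2=\Big(\sum_j(z_j^\top G_m^{-1}v)(z_j^\top x)\Big)^2\le(x^\top S_mx)\sum_j\delta_j^{-1}(z_j^\top G_m^{-1}v)^2 .$$

Take $x=S_m^{-1}v$, divide by $v^\top S_m^{-1}v$, and sum over an orthonormal basis. With $t=1/\alpha$, this yields

$$\operatorname{tr}S_m^{-1}\le t^2\sum_j\frac{\omega_j}{(t-\lambda_j)^2},\qquad\omega_j=\|G_m^{-1}z_j\|^2,\qquad\sum_j\omega_j=\operatorname{tr}G_m^{-1}.$$

For $\alpha=\alpha_0/(1+rU)$, the variable $t$ is uniform on an interval of length $r/\alpha_0$, and $t\le2/\alpha_0$. Also $W^2\le m\rho\operatorname{tr}G_m^{-1}$. Lemma 1 gives

$$\mathbb E_U(\operatorname{tr}S_m^{-1})^{1/3}\le8\big(4m\rho\operatorname{tr}G_m^{-1}/r^2\big)^{1/3}.$$

Now take the expectation over the tasks. $\square$

**Lemma 3.** *For $n\ge6m$, $\ \|\operatorname{tr}S_n(\alpha)^{-1}\|_{L^2}\le12m\,y(\alpha)/n$.*

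*Proof.* Assume $y(\alpha)<\infty$. Split $6m$ tasks into six groups of size $m$. Let $Y_l$ be the trace of the inverse of the sum of the $A_i$ in group $l$. Then $\operatorname{tr}S_{6m}^{-1}\le\min_lY_l\le\prod_lY_l^{1/6}$, so independence gives $\|\operatorname{tr}S_{6m}^{-1}\|_{L^2}\le y(\alpha)$.

Next, $S_n\succeq T_1+\dots+T_b$, where the $T_k$ are copies of $S_{6m}$ and $b=\lfloor n/(6m)\rfloor\ge n/(12m)$. Convexity of the trace of the inverse gives $\operatorname{tr}S_n^{-1}\le b^{-2}\sum_k\operatorname{tr}T_k^{-1}$. The triangle inequality finishes the proof. $\square$

**Lemma 4.** *Let $N\ge12m$ and $M=\max_{i\le N+1}\|A_i(\alpha)\|$. If $y(\alpha)$ and $\|M\|_{L^4}$ are finite, then*

$$V_N(\alpha)\le\frac{2d\|M\|_{L^4}}N+\frac{48m\,y(\alpha)\|M\|_{L^4}^2}{N^2}.$$

*Proof.* Let $n_0=\lceil N/2\rceil$. By Lemma 3, $S_n$ is almost surely invertible for $n\ge n_0$. In (2.1), replace $\bar A$ by the independent matrix $A_{N+1}$. Since $Q_N\preceq MS_N$, for $n_0\le n\le N$ we have

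$$V_N\le\mathbb E[M\operatorname{tr}(A_{N+1}S_N^{-1})]\le\mathbb E[M\operatorname{tr}(A_{N+1}S_n^{-1})]=\mathbb E[M\operatorname{tr}(A_{n+1}S_n^{-1})].$$

The equality holds because $M$ is symmetric in the $N+1$ tasks. As $S_n^{-1}\succeq S_{n+1}^{-1}$,

$$\operatorname{tr}(A_{n+1}S_n^{-1})\le\operatorname{tr}(A_{n+1}S_{n+1}^{-1})+M(\operatorname{tr}S_n^{-1}-\operatorname{tr}S_{n+1}^{-1}).$$

The quantities $\operatorname{tr}(A_iS_{n+1}^{-1})$, $i\le n+1$, sum to $d$. By symmetry,

$$V_N\le\frac{d\,\mathbb EM}{n+1}+\mathbb E\big[M^2(\operatorname{tr}S_n^{-1}-\operatorname{tr}S_{n+1}^{-1})\big].$$

Average over the at least $N/2$ values of $n$. The last term telescopes, leaving

$$V_N\le\frac{2d\,\mathbb EM}N+\frac2N\mathbb E[M^2\operatorname{tr}S_{n_0}^{-1}].$$

Apply Cauchy–Schwarz and Lemma 3. $\square$

## B PROOF OF THEOREM 1

**Proof Sketch**

1. Bound $\alpha^*_{lim}$ and $\Gamma$ in terms of $\kappa$.
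2. Find one rate near $\alpha^*_{lim}$ at which $V_N$ is small.
3. Use (2.3) to locate $\alpha^*$.

*Proof.* Replacing $H$ by $H/L$ and $\alpha$ by $L\alpha$ divides the risk by $L$ and preserves $\kappa$. So assume $L=1$.

**Step 1.** Since $\operatorname{rank}H\le\rho$, we have $s_1,s_3\le\rho$. Cauchy–Schwarz gives $s_1^2\le\rho s_2$ and $s_2^2\le s_1s_3$. By $\operatorname{tr}G_m\operatorname{tr}G_m^{-1}\ge d^2$ and convexity of $x\mapsto x^{-3}$,

$$ms_1\ge d^2\,\mathbb E(\operatorname{tr}G_m^{-1})^{-1}\ge d^2/\tau=m\rho/\kappa .$$

Hence

$$\kappa\ge1,\qquad\alpha^*_{lim}\le\frac{s_1}{s_2}\le\frac\rho{s_1}\le\kappa,\qquad\frac\rho{\kappa^4}\le\frac{s_1^4}{\rho^3}\le\Gamma\le s_1\le\rho.\tag{B.1}$$

**Step 2.** Let $X=\max_{i\le N+1}\|H_i\|$, so that $\|X\|_{L^{12}}=1$. For $0\le\alpha\le\alpha^*_{lim}$ we have $M\le\kappa^2(X+X^3)$, and thus $\|M\|_{L^4}\le2\kappa^2$.

Suppose $N\ge m\sqrt d$, so that $\theta^4=m^2d/N^2$. Lemma 2 with $\alpha_0=\alpha^*_{lim}$ and $r=\theta$ provides $\alpha\in[(1-\theta)\alpha^*_{lim},\alpha^*_{lim}]$ with $y(\alpha)\le2^{11}\kappa d^2/\theta^2$. By (2.2), Lemma 4 and $d\le m\rho$,

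$$R_N(\alpha)-f_*\le\rho\theta^2+\frac{4\kappa^2\rho m}N+192\cdot2^{11}\kappa^5\rho\,\frac{m^2d}{N^2\theta^2}\le2^{19}\kappa^5\rho\theta^2.\tag{B.2}$$

If $N<m\sqrt d$, then $\theta=1$ and we use $\alpha=0$. For every $N\ge12m$, Lemma 4 gives

$$R_N(0)\le\rho+\rho\Big(\frac{2m}N+\frac{48\kappa m^2}{N^2}\Big)\le2\kappa\rho.\tag{B.3}$$

This proves the first inequality in (3.1).

**Step 3.** The second inequality follows from the first, (2.3) and (B.1). $\square$

*Proof of Corollary 1(b).* Again take $L=1$. By Lemma 2 and Markov's inequality, $y(\tilde\alpha)\le\delta^{-3}2^{11}\kappa d^2/\theta^2$ with probability at least $1-\delta$. Repeat (B.2) with this bound. $\square$

## C PROOF OF THEOREM 2

**Proof Sketch**

1. Place a grid of eigenvalues around $1$, add rare rank-one perturbations, and arrange that $\alpha^*_{lim}=1$.
2. Show that one perturbed training task makes $V_N$ large throughout a window around $1$.
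3. Compare with Theorem 1 to exclude this window.
4. Approximate the construction with i.i.d. rows.
5. Treat $d\le2$ separately.

**Notation for this proof** Assume $\kappa_0\le2$, and put $\theta=\min\{1,d^{1/4}/\sqrt N\}$. The parameter $\gamma>0$ is sufficiently small in terms of $\kappa_0$ alone. In Steps 1–3 all constants in $O(\cdot)$ are absolute. We write $p(s)=s(1-\alpha s)^2$, so that $A=p(H)$. Steps 1–4 assume $d\ge3$.

*Proof.* **Step 1: the distribution.** For $0<r\le\gamma^2\theta$, set

$$n=\lfloor d/3\rfloor\ge d/5,\qquad h=4r/n,\qquad\eta=\sqrt N\,h,\qquad\lambda_k=1-2r+kh\quad(1\le k\le n).$$

Since $N\theta^2\le\sqrt d$, we have $n\eta^2\le80\gamma^4$. Let $D$ be diagonal with three groups of entries:

- $\lambda_1,\dots,\lambda_n$, on coordinates $e_1,\dots,e_n$;
- $n$ entries equal to $1+\gamma$, one of them on a coordinate called $e_0$;
- $d-2n\in[n,3n]$ entries equal to a number $\beta$ chosen below.

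Put $u=e_0+\eta\sum_{k=1}^ne_k$, $v_0=u$, and $v_k=e_k$ for $1\le k\le n$. Define

$$H=D+\gamma\sum_{k=0}^n\xi_kv_kv_k^\top,\tag{C.1}$$

where the $\xi_k$ are independent with mean $1/N$. They are Bernoulli for (a) and Poisson for (b).

Let $\xi_{\max}$ be the largest of these variables over $N+1$ tasks. Each moment of $\xi_{\max}$ is bounded by a constant depending only on its order. In the Poisson case this holds because $d\le N^2$: there are at most $N^3$ variables, each with $\Pr(\xi\ge l)\le N^{-l}/l!$. Moreover $0\preceq H-D\preceq3\gamma\xi_{\max}I$.

Let $H'$ be the block of $H$ on the first two groups. Let $\psi(s)=s^2(s-1)$, which increases on $[2/3,\infty)$. Monotonicity of eigenvalues gives

$$n\gamma/2\le n(\gamma-2r)\le\mathbb E\operatorname{tr}\psi(H')\le O(n\gamma).$$

We can therefore choose $\beta\in[1-O(\gamma),1-\gamma/6]$ with $(d-2n)\psi(\beta)=-\mathbb E\operatorname{tr}\psi(H')$. Then $s_3=s_2$, so $\alpha^*_{lim}=1$.

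In both cases $H\succeq(1-O(\gamma))I$ and $L\le1+O(\gamma)$. In the Bernoulli case the whole spectrum lies in $[1-O(\gamma),1+O(\gamma)]$. There we take $\Phi$ to be $\sqrt{K/2}\,H^{1/2}$ padded with zero rows. It satisfies Assumption 2 with ratio at most $\kappa_0$.

**Step 2: the window.** We claim that in both cases, whenever $|\alpha-1|\le r$,

$$V_N(\alpha)\ge\mathbb E\big[\operatorname{tr}(\bar AS_N^{-1}Q_NS_N^{-1});\ S_N\succ0\big]\ge\frac{c_1d^2}{N^2r^2},\qquad c_1=\frac{\gamma^6}{128000}.\tag{C.2}$$

Let $t=1/\alpha\in[1-2r,1+2r]$, and let $\lambda_j$ be a grid point nearest to $t$. Then $|t-\lambda_j|\le h$, and $|t-\lambda_k|\ge|k-j|h/2$ for all $k$.

With probability at least $1/(4N)$, a task has $\xi_0=0$ and $\xi_j=1$. Its matrix $A$ is then diagonal, with $j$th entry $p(\lambda_j+\gamma)\ge\gamma^2/2$. Thus

$$\bar A\succeq\frac{\gamma^2}{8N}e_je_j^\top.\tag{C.3}$$

Let $\mathcal E$ be the event that the $N$ training tasks satisfy the following:

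- exactly one task has $\xi_0\ne0$, and in that task $\xi_0=1$;
- every task has $\xi_j=0$;
- the exceptional task has $\xi_k\le2$ for all $k$.

In the Bernoulli case $\Pr(\mathcal E)=(1-1/N)^{2N-1}$. In the Poisson case $\Pr(\mathcal E)\ge e^{-2}(1-n/(6N^3))$. Both exceed $1/10$.

Work on $\mathcal E$ and label the exceptional task $1$. The matrix $\Lambda=\sum_{i=2}^NA_i$ is diagonal, with

$$\Lambda_{00}=(N-1)\gamma^2(1+O(\gamma)),\qquad\Lambda_{jj}=(N-1)p(\lambda_j),\qquad\Lambda_{kk}\ge\frac{(k-j)^2\eta^2}9\quad(1\le k\le n).\tag{C.4}$$

For the last bound, each entry $s=\lambda_k+\gamma\xi_k$ is at distance at least $|k-j|h/2$ from $t$. When $\xi_k\ge1$, this follows from $\gamma-4r\ge2r$. Now use $p(s)\ge(s-t)^2/2$ and $N\ge12$.

Since $\beta<t$, the kernel of $\Lambda$ is contained in the span of $e_j$. But $A_1e_j=0$ would force $H_1e_j=te_j$, whereas

$$(H_1-\lambda_jI)e_j=\gamma\eta u\tag{C.5}$$

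has a nonzero $e_0$ component. So $S_N=\Lambda+A_1$ is invertible. Put $x=S_N^{-1}A_1e_0$. This vector lies in the invariant subspace spanned by $e_0,\dots,e_n$, to which we now restrict. It satisfies

$$\Lambda x=A_1(e_0-x).\tag{C.6}$$

*The coordinates other than $j$.* Let $B=H_1-tI$. Then $A_1=\alpha^2BH_1B$ and $\|Be_0-2\gamma e_0\|=O(\gamma^2)$. By (C.6) and completing the square,

$$x^\top\Lambda x=x^\top A_1e_0-x^\top A_1x\le\tfrac14e_0^\top A_1e_0=\gamma^2(1+O(\gamma)).$$

With (C.4), $N-1\ge11$ and Cauchy–Schwarz, this gives

$$|x_0|\le\tfrac13,\qquad\eta\sum_{1\le k\le n,\ k\ne j}|x_k|=O(\gamma).\tag{C.7}$$

*The coordinate $j$.* Put $\delta=\lambda_j-t=O(\gamma^2)$. Since $p(s)=\alpha^2[t(s-t)^2+(s-t)^3]$, equation (C.5) yields

$$A_1e_j=p(\lambda_j)e_j+\gamma\eta z,\qquad z=\alpha^2\big[t(B+\delta I)+B^2+\delta B+\delta^2I\big]u.$$

Use the norm $\|v\|_*=\max\{|v_0|,|v_1|/\eta,\dots,|v_n|/\eta\}$, where subscripts denote coordinates. We have $\|u\|_*=1$ and $|u^\top v|\le(1+n\eta^2)\|v\|_*$. The matrix $B$ is $\gamma uu^\top$ plus a diagonal matrix with entries $O(\gamma)$, so its induced norm is $O(\gamma)$. Also $(Bu)_0=1+\gamma-t+\gamma\|u\|^2=2\gamma+O(\gamma^2)$. Therefore

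$$z_0=2\gamma+O(\gamma^2),\qquad|z_k|=O(\gamma\eta)\quad(1\le k\le n).$$

Row $j$ of (C.6), together with (C.7), now gives

$$\big(Np(\lambda_j)+\gamma\eta z_j\big)x_j=\gamma\eta\Big(z_0(1-x_0)-\sum_{k\ne0,j}z_kx_k\Big)\ge\gamma\eta\big(\tfrac43\gamma-O(\gamma^2)\big)\ge\gamma^2\eta.$$

The coefficient of $x_j$ has absolute value at most $Nh^2(1+O(\gamma))+O(\gamma^2\eta^2)\le2\eta^2$. Hence $|x_j|\ge\gamma^2/(2\eta)$.

Finally, $e_j^\top S_N^{-1}Q_NS_N^{-1}e_j\ge\|A_1S_N^{-1}e_j\|^2\ge x_j^2$. By (C.3), the middle expression in (C.2) is at least

$$\frac{\gamma^2}{8N}\cdot\frac1{10}\cdot\frac{\gamma^4}{4\eta^2}=\frac{\gamma^6n^2}{5120N^2r^2}.$$

Since $n\ge d/5$, this proves (C.2).

**Step 3: excluding the window.** Take $r=c_2\theta$, where $c_2\le\gamma^2$ and $c_1/c_2^2\ge2^{27}$. Since $\theta^4\le d/N^2$, (C.2) gives

$$R_N(\alpha)-f_*\ge V_N(\alpha)\ge2^{27}d\theta^2\qquad(|\alpha-1|\le r).$$

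In case (a) we have $\kappa,L\le2$, so Theorem 1 gives $\inf R_N-f_*\le2^{25}d\theta^2$. Every minimizing sequence eventually avoids the window, so $|\alpha^*-1|\ge c_2\theta$. This proves (a) for $d\ge3$.

Corollary 1(a) follows by letting $r\to0$ instead. Then $R_N(1)\to\infty$ by (C.2), while $R_N(0)\le2\kappa dL\le8d$ by (B.3).

**Step 4: i.i.d. rows.** Fix $N$, $d$ and $r=c_2\theta$, and use the Poisson version of (C.1). Draw each row independently as

$$\phi=\boldsymbol g+\sqrt{\gamma K/2}\,\zeta.$$

Here $\boldsymbol g\sim\mathcal N(0,D/2)$. The independent vector $\zeta$ equals each of $v_0,\dots,v_n$ with probability $1/(NK)$, and is zero otherwise. The task Hessian is

$$H^{(K)}=\frac2K\sum_{l\le K}\boldsymbol g_l\boldsymbol g_l^\top+\gamma\sum_{l\le K}\zeta_l\zeta_l^\top+\sqrt{\frac{2\gamma}K}\sum_{l\le K}(\boldsymbol g_l\zeta_l^\top+\zeta_l\boldsymbol g_l^\top).$$

As $K\to\infty$, the first term tends to $D$ in probability and the third tends to zero in $L^1$. The multinomial counts in the second term tend in law to independent Poisson variables. So $H^{(K)}\to H$ in law. Furthermore,

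$$\operatorname{tr}H^{(K)}\le\frac4K\sum_l\|\boldsymbol g_l\|^2+2\gamma\sum_l\|\zeta_l\|^2,$$

and each moment of the right side is bounded in $K$. Hence $L$ and the coefficients of $\bar A$ converge to those of (C.1), and $\alpha^*_{lim}\to1$.

To bound $\tau$, recall that the $k$th diagonal entry of $(\Phi^\top\Phi)^{-1}$ is the inverse squared distance from column $k$ to the span of the other columns. Condition on those columns and on the $\zeta_l$. The squared distance is then $D_{kk}/2$ times a noncentral $\chi^2_{K-d+1}$ variable, which stochastically dominates the central one. Thus

$$\tau\le\mathbb E\operatorname{tr}(H^{(K)})^{-1}\le\frac{K\operatorname{tr}D^{-1}}{K-d-1}.$$

It follows that $\kappa\le\kappa_0$ and $L\le2$ for large $K$.

Now take any $K_l\to\infty$ and $\alpha_l\to\alpha$ in $[1-r,1+r]$. By Skorokhod's representation theorem we may assume that the $N$ Hessians converge almost surely. The integrand of $V_N$ is nonnegative, and it converges wherever the limiting $S_N(\alpha)$ is invertible. Fatou's lemma and (C.2) give $\liminf_lV_N^{(K_l)}(\alpha_l)\ge2^{27}d\theta^2$. By compactness, $V_N^{(K)}\ge2^{26}d\theta^2$ on the whole window for all large $K$. As in Step 3, $|\alpha^*-1|\ge r$. Since $\alpha^*_{lim}\to1$, (3.2) holds with constant $c_2/2$. This proves (b).

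**Step 5: $d\le2$.** Take $H=\lambda I_d$ for a random scalar $\lambda$. The risk is proportional to $d$, so assume $d=1$. Let $\gamma\le1/4$, $\varepsilon=10^{-4}$ and $b=\varepsilon^2\gamma$. For $s\in\{b,\gamma\}$, let $\nu_s$ be the law on $\{1-s,1+s\}$ under which $\psi$ has mean zero. Draw $\lambda$ from $\nu_b$ with probability $1/N$, draw it from $\nu_\gamma$ with probability $\varepsilon/N$, and set $\lambda=1$ otherwise.

Then $\alpha^*_{lim}=1$, $s_3\le2$ and $f_*\ge3\varepsilon\gamma^2/(4N)$. With the convention $0/0=0$,

$$R_N(\alpha)=f(\alpha)(1+\Pi(\alpha)),\qquad \Pi(\alpha)=\mathbb E\frac{\sum_iA_i^2}{(\sum_iA_i)^2}.$$

Let $|\alpha-1|\le b/\sqrt N$. With probability at least $1/4$, one task comes from $\nu_b$ and all others have $\lambda=1$. That task has $A_i\ge b^2/6$, and the other $A_i$ sum to at most $b^2$. So $\Pi(\alpha)\ge1/196$ and $R_N(\alpha)\ge1.005f_*$.

Now let $\alpha'=1+\varepsilon\gamma/\sqrt N$, so that $f(\alpha')\le(1+3\varepsilon)f_*$. Outside an event of probability at most $\varepsilon+2/N$, no task comes from $\nu_\gamma$ and at least $N/2$ tasks have $\lambda=1$. In that case $\sum_iA_i\ge\varepsilon^2\gamma^2/2$ and $\max_iA_i\le4(b^2+\varepsilon^2\gamma^2/N)$. The integrand of $\Pi$ is at most $\max_iA_i/\sum_iA_i\le1$. Hence

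$$\Pi(\alpha')\le\varepsilon+8\varepsilon^2+10/N.$$

For $N\ge10^4$ this gives $R_N(\alpha')\le1.002f_*$. Therefore $|\alpha^*-1|\ge\varepsilon^2\gamma/\sqrt N$, which completes (a). $\square$

## D PROOF OF THEOREM 3

**Proof Sketch**

1. Enlarge $m$ so that $\tau<\infty$.
2. Show that $V_N\to0$ at rates arbitrarily close to $\alpha^*_{lim}$.
3. Bound $R_N$ below by a smooth function, and show that the bound is almost attained near that function's minimizer.

*Proof.* **Step 1.** As in Lemma 3, $\operatorname{tr}G_{km}^{-1}$ is at most the geometric mean of $k$ independent copies of $\operatorname{tr}G_m^{-1}$. Choose $k\ge1/(3\varepsilon)$ and replace $m$ by $km$. Then $\tau<\infty$.

**Step 2: part (a).** Fix $r\in(0,1]$. By Lemma 2 there is $\alpha$ with $|\alpha/\alpha^*_{lim}-1|\le r$ and $y(\alpha)<\infty$. Put $M_N=\max_{i\le N}\|A_i\|$. Whenever $S_N$ is invertible,

$$\operatorname{tr}(\bar AS_N^{-1}Q_NS_N^{-1})\le\|\bar A\|M_N\operatorname{tr}S_N^{-1}.\tag{D.1}$$

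Split the tasks into two groups of size at least $\lfloor N/2\rfloor$, with sums $S',S''$ and maxima $M',M''$. Then

$$M_N\operatorname{tr}S_N^{-1}\le M'\operatorname{tr}(S'')^{-1}+M''\operatorname{tr}(S')^{-1}.$$

Independence and Lemma 3 give $V_N(\alpha)=O(\mathbb EM_N/N)$. This tends to zero, because $\|A\|$ is integrable and $\mathbb EM_N\le T+N\,\mathbb E[\|A\|;\|A\|>T]$ for every $T$. By (2.2) and (2.3), $\limsup_N|\alpha^*/\alpha^*_{lim}-1|\le r$. Since $r$ is arbitrary, (a) follows.

**Step 3: part (b).** Constants may now depend on the distribution. Let $Z=(H,H^2,\dots,H^6)$, with mean $\bar Z$ and empirical mean $\hat Z$ over the $N$ tasks. Both $S_N/N$ and $Q_N/N$ are linear in $\hat Z$ and polynomial in $\alpha$.

Since $\bar A(\alpha^*_{lim})$ is invertible, there are a compact interval $J$ around $\alpha^*_{lim}$ and a closed ball $\mathcal B$ around $\bar Z$ such that $S_N$ is invertible whenever $(\alpha,\hat Z)\in J\times\mathcal B$. On this set,

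$$N\operatorname{tr}(\bar AS_N^{-1}Q_NS_N^{-1})=\Psi(\alpha,\hat Z),$$

where $\Psi$ does not depend on $N$ and is smooth near $J\times\mathcal B$. Moreover $\Psi(\alpha,\bar Z)=g(\alpha)$.

Let $\Omega=\{\hat Z\in\mathcal B\}$. For every $q$ we have $\mathbb E\|\hat Z-\bar Z\|^{2q}=O(N^{-q})$, and hence $\Pr(\Omega^c)=O(N^{-q})$. Define

$$g_N(\alpha)=\mathbb E[\Psi(\alpha,\hat Z);\Omega],\qquad F_N=f+g_N/N.$$

Then $R_N\ge F_N$ on $J$.

Expand $\partial_\alpha\Psi$ around $\bar Z$. The quadratic remainder has expectation $O(1/N)$ on $\Omega$. So does the linear term, because $\mathbb E[\hat Z-\bar Z;\Omega]=-\mathbb E[\hat Z-\bar Z;\Omega^c]$. Thus $g_N'=g'+O(1/N)$ uniformly on $J$, and smoothness gives $g_N''=O(1)$. For large $N$, therefore, $s_3\le F_N''\le3s_3$ on $J$, and $F_N$ has an interior minimizer

$$b_N=\alpha^*_{lim}-\frac{g_N'(b_N)}{2s_3N}=\alpha^*_{lim}-\frac{g'(\alpha^*_{lim})}{2s_3N}+O(N^{-2}).\tag{D.2}$$

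Apply Lemma 2 with $\alpha_0=b_N$ and $r=N^{-2}$. It gives $\alpha_N=b_N+O(N^{-2})$ with $y(\alpha_N)=O(N^4)$. By (D.1), Hölder's inequality and Lemma 3,

$$R_N(\alpha_N)-F_N(\alpha_N)\le\|\bar A\|\,\|M_N\|_{L^4}\|\operatorname{tr}S_N^{-1}\|_{L^2}\Pr(\Omega^c)^{1/4}=O(N^{1/4}\cdot N^3\cdot N^{-8}).$$

Also $F_N(\alpha_N)-F_N(b_N)=O(N^{-4})$. Hence $\inf R_N\le F_N(b_N)+O(N^{-4})$.

By (a), $\alpha^*$ lies in the interior of $J$ for large $N$. Continuity of $F_N$ along a minimizing sequence gives $F_N(\alpha^*)\le\inf R_N$. Strong convexity now yields $\frac{s_3}2(\alpha^*-b_N)^2=O(N^{-4})$. Together with (D.2), this proves (3.3). $\square$
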